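# A Short Proof of the Risk Bound for Misspecified Weak Supervision Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In data programming, a classifier is trained on probabilistic labels that a label model infers from noisy labeling functions. Rühling Cachay, Boecking and Dubrawski (2021) bounded the excess risk of this classifier when the label model has the wrong dependency structure. We prove their theorem by differentiating a single expectation. The argument lowers their constants and applies to all factors bounded by 1, including three dependency types that their proof does not cover. Their companion bounds on the posterior and the KL divergence take one further line each. These two bounds need a condition that the original proof uses, and we show that they can fail without it.

## 1 Introduction

Data programming replaces hand-made labels by the votes of heuristics called *labeling functions* (LFs) (Ratner et al., 2016). A factor graph, the *label model*, turns the votes into a distribution over the unknown class, which then supervises a *downstream model*. LFs are often dependent, and the label model may omit real dependencies or include spurious ones.

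Rühling Cachay, Boecking and Dubrawski (2021), hereafter RBD, quantified the cost of such mistakes. Their main theorem is

$$R(\hat w)-R(w^*)\le \gamma+2\|\mu_1-\theta\|_1+\|\mu_2\|_1. \tag{1}$$

Here $\gamma$ is the error of empirical risk minimization, $\mu_1-\theta$ is the error in the accuracy parameters, and $\mu_2$ holds the weights of the misspecified dependencies. Their proof has four stages:

1. derive a sigmoid formula for each posterior;
2. bound the difference of the posteriors, using the mean value theorem and a structural property of the factors;
3. split the excess risk into three terms and pass to a deviation that is uniform over all classifiers;
4. bound that deviation label by label, using stage 2.

**Contributions** We replace these stages by one observation. As the parameters move along the segment between the two label models, the expected loss difference of $\hat w$ and $w^*$ changes at a rate equal to the covariance of two bounded variables. This gives (1) with the coefficient 2 lowered to 1. The proof (Appendices A.1 and A.4) needs no sigmoid formula, no uniform deviation, and no property of the factors except boundedness. We also recover the two companion bounds of RBD under the condition their proof uses, and correct them for general factors.

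## 2 Related Work

**Data programming** Ratner et al. (2016) bound the downstream logistic risk of a correctly specified label model under a condition on the posterior variance of the label. As we recall it, their proof also differentiates a posterior mean in the parameters, so the use of that idea in data programming should be credited to them. Ratner et al. (2019) treat the multi-task setting, and RBD adapt their risk decomposition. We know of no proof of (1) other than that of RBD.

**Model misspecification** Fu et al. (2020) account for a misspecified label model by a KL term in the risk bound. Honorio (2011, Theorem 7 and Lemma 19) bounds the KL divergence between factor graphs by differentiating the log-likelihood in the parameters. The KL bound of RBD follows his argument.

**Exponential tilting** Our tools are classical. Derivatives of expectations in an exponential family are covariances, and the covariance bound we use is the inequality of Grüss (1935). The conclusion of Lemma 1 below is also known, in a sharper form, as a comparison of total variation with the Hilbert projective metric (Cohen & Fausti, 2023, Theorem 5.1; see also Debouchage et al., 2026, Appendix B). The likelihood ratio estimate in A.3 is the one behind the exponential mechanism (McSherry & Talwar, 2007). Our contribution is the short route to (1) and the corrections it brings. Every estimate we use is proved below.

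## 3 Problem setup

We work in the setting of RBD. Data $(x,y)$ are drawn from $\mathcal D$, with $y\in\mathcal Y=\{-1,1\}$, and the LF votes are $\lambda=\lambda(x)\in\{-1,0,1\}^m$. The two label models are

$$p_\theta(\lambda,y)\propto\exp\big(\theta^T\phi_1(\lambda,y)\big),\qquad
p_\mu(\lambda,y)\propto\exp\big(\mu_1^T\phi_1(\lambda,y)+\mu_2^T\phi_2(\lambda,y)\big),$$

where $\theta,\mu_1\in\mathbb R^m$ and $\mu_2\in\mathbb R^M$. The accuracy factors are $\phi_1(\lambda,y)=\lambda y$. The dependency factors $\phi_2(\lambda,y)\in[-1,1]^M$ are arbitrary. Put

$$\kappa=\max_\lambda\|\phi_2(\lambda,1)-\phi_2(\lambda,-1)\|_\infty\le2,\qquad
\varepsilon=\|\mu_1-\theta\|_1+\frac\kappa2\|\mu_2\|_1 .$$

In their proof, RBD take each dependency factor to be an indicator that is nonzero for only one label. That condition implies $\kappa\le1$. We do not assume it.

## 4 Theoretical analysis

All proofs are in Appendix A.

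**Bound on the label model posterior** For all $\lambda$ and $y$,

$$|p_\mu(y\mid\lambda)-p_\theta(y\mid\lambda)|\le\varepsilon/2, \tag{2}$$

$$\mathrm{KL}\big(p_\mu(\cdot\mid\lambda)\,\|\,p_\theta(\cdot\mid\lambda)\big)\le2\varepsilon. \tag{3}$$

When $\kappa\le1$, these give the bounds of RBD, which are $\frac12\|\mu_1-\theta\|_1+\frac14\|\mu_2\|_1$ and $2\|\mu_1-\theta\|_1+\|\mu_2\|_1$ respectively. RBD average the divergence over $\lambda\sim p_\mu$, and averaging preserves (3).

**Bound on the generalization risk** Let $f_w$ be a downstream model that depends on $x$ through features $u=u(x)$, and let $L$ be a loss with values in $[0,1]$. We make the two assumptions of RBD:

1. Under $\mathcal D$, the law of $(\lambda,y)$ is one of $p_\mu$ and $p_\theta$. Call this model $p$, and call the other one $q$.
2. Given $\lambda$, the label $y$ is independent of $u$.

Training uses the misspecified model $q$. The true risk and the noise-aware risk are

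$$R(w)=\mathbb E_{(x,y)\sim\mathcal D}\,L(f_w(x),y),\qquad
R_q(w)=\mathbb E_x\,\mathbb E_{y\sim q(\cdot\mid\lambda(x))}\,L(f_w(x),y).$$

Let $w^*$ minimize $R$, and let $\hat w$ be the learned parameter. As in RBD, $\gamma$ bounds the error of empirical risk minimization, meaning that $R_q(\hat w)-\inf_wR_q(w)\le\gamma$. The training sample is held fixed throughout.

**Theorem.** *Under assumptions 1 and 2,*

$$R(\hat w)-R(w^*)\;\le\;\gamma+\varepsilon\;\le\;\gamma+\|\mu_1-\theta\|_1+\|\mu_2\|_1. \tag{4}$$

*In particular, (1) holds for all factors bounded by 1.*

**Interpretation** Misspecification costs at most the $\ell_1$ distance between the parameter vectors $(\mu_1,\mu_2)$ and $(\theta,0)$. The case $p=p_\mu$ describes omitted dependencies, and the case $p=p_\theta$ describes spurious ones. When $\kappa\le1$, the term $\varepsilon$ is at most half the misspecification term in (1).

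## 5 Examples

### 5.1 The companion bounds depend on $\kappa$

The *priority*, *bolstering* and *negated* factors introduced by RBD have $\kappa=2$ (Appendix B), so the original proof does not apply to them. By (4), the risk bound (1) holds for them nonetheless. The two companion bounds can fail with their original constants. To see this, take $m=2$ and a single priority factor.

*Posterior.* Let $\mu_1=\theta=0$, $\mu_2=\log2$ and $\lambda=(-1,1)$. Then $p_\mu(1\mid\lambda)=4/5$ and $p_\theta(1\mid\lambda)=1/2$. The difference $0.3$ exceeds $\frac14\log2$.

*KL divergence.* Let $\mu_1=\theta=(20,-20)$ and $\mu_2=70$. The exponent in $p_\mu$ depends only on $\lambda y$. It equals $30$ at $\lambda y=(-1,1)$ and is at most $20$ at the other eight values. Hence the event $\lambda y=(-1,1)$ has $p_\mu$-probability at least $1/(1+8e^{-10})>0.99$. On this event, $p_\theta(y\mid\lambda)<e^{-80}$. A binary label has entropy at most $\log 2$, so the averaged divergence satisfies

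$$\mathbb E_{p_\mu}\log\frac{p_\mu(y\mid\lambda)}{p_\theta(y\mid\lambda)}>0.99\cdot80-\log2>70=2\|\mu_1-\theta\|_1+\|\mu_2\|_1 .$$

### 5.2 The coefficient of $\varepsilon$ in the risk bound is optimal

Take $u=x=\lambda$, the single factor $\phi_2=y$, and parameters $\mu_1=\theta=0$, $\mu_2=b>0$. Then $\varepsilon=b$. Let $p=p_\mu$, and use the two constant classifiers with the 0–1 loss. Both have noise-aware loss $1/2$ at every point, so $\hat w$ may be the constant $-1$, with $\gamma=0$. Its excess risk is $\tanh b$, and $(\tanh b)/b\to1$ as $b\to0$.

## 6 Discussion and Future Work

**Discussion** The proof keeps two elementary steps of RBD: the $\ell_1$–$\ell_\infty$ estimate on the factors, and the use of assumptions 1 and 2 to write the true risk as a posterior expectation. One covariance bound does the remaining work. The argument does not use that there are two classes. It applies to any finite label set with factors in $[-1,1]$, once $\kappa$ is maximized over all pairs of labels.

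**Future work** Like (1), the theorem takes the fitted parameters as given. It does not say how far they drift when unnecessary dependencies are added. Such an estimate would be needed to connect the bound to the loss of accuracy that RBD observe in their experiments.

## References

- S. N. Cohen and E. Fausti. Hyperbolic contractivity and the Hilbert metric on probability measures. arXiv:2309.02413, 2023.
- A. Debouchage, X. Wang, Z. Ren and F. Buet-Golfouse. Generative transfer for entropic optimal transport with unknown costs. arXiv:2605.11944, 2026.
- D. Y. Fu, M. F. Chen, F. Sala, S. Hooper, K. Fatahalian and C. Ré. Fast and three-rious: Speeding up weak supervision with triplet methods. *ICML*, 2020.
- G. Grüss. Über das Maximum des absoluten Betrages von $\frac1{b-a}\int_a^b f(x)g(x)\,dx-\frac1{(b-a)^2}\int_a^b f(x)\,dx\int_a^b g(x)\,dx$. *Mathematische Zeitschrift* 39:215–226, 1935.
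- J. Honorio. Lipschitz parametrization of probabilistic graphical models. *UAI*, 2011.
- F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
- A. Ratner, C. De Sa, S. Wu, D. Selsam and C. Ré. Data programming: Creating large training sets, quickly. *NeurIPS*, 2016.
- A. Ratner, B. Hancock, J. Dunnmon, F. Sala, S. Pandey and C. Ré. Training complex models with multi-task weak supervision. *AAAI*, 2019.
- S. Rühling Cachay, B. Boecking and A. Dubrawski. Dependency structure misspecification in multi-source weak supervision models. arXiv:2106.10302, 2021.

## A Proofs of the theoretical analysis

### A.1 Moving between the two label models

Fix $\lambda$ and let

$$h(y)=(\mu_1-\theta)^T\phi_1(\lambda,y)+\mu_2^T\phi_2(\lambda,y).$$

Changing $y$ moves each entry of $\phi_1$ by at most $2$ and each entry of $\phi_2$ by at most $\kappa$. So the values of $h$ lie in an interval of length $2\varepsilon$. For $g:\mathcal Y\to\mathbb R$ and $t\in[0,1]$, write

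$$\mathbb E_t\,g=\frac{\sum_y g(y)\,p_\theta(y\mid\lambda)\,e^{th(y)}}{\sum_y p_\theta(y\mid\lambda)\,e^{th(y)}} .$$

By the definition of the models, $\mathbb E_0$ is expectation under $p_\theta(\cdot\mid\lambda)$ and $\mathbb E_1$ is expectation under $p_\mu(\cdot\mid\lambda)$.

**Lemma 1.** *If $|g|\le1$, then $|\mathbb E_1g-\mathbb E_0g|\le\varepsilon$.*

***Proof*** By the quotient rule,

$$\frac{d}{dt}\,\mathbb E_t\,g=\mathbb E_t[gh]-\mathbb E_t[g]\,\mathbb E_t[h]=\operatorname{Cov}_t(g,h).$$

A variable that stays within $r$ of a constant has standard deviation at most $r$. Thus $g$ and $h$ have standard deviations at most $1$ and $\varepsilon$, and Cauchy–Schwarz gives $|\operatorname{Cov}_t(g,h)|\le\varepsilon$. Integrate over $t\in[0,1]$. ∎

### A.2 Proof of the bound on the label model posterior

***Bound*** $\;|p_\mu(y\mid\lambda)-p_\theta(y\mid\lambda)|\le\varepsilon/2$.

***Proof*** Apply Lemma 1 to $g=2\cdot\mathbf 1_{\{y\}}-1$. ∎

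### A.3 Proof of the bound on the KL divergence

***Bound*** $\;\mathrm{KL}\big(p_\mu(\cdot\mid\lambda)\,\|\,p_\theta(\cdot\mid\lambda)\big)\le2\varepsilon$.

***Proof*** Any two values of $h$ differ by at most $2\varepsilon$, so

$$\frac{p_\mu(y\mid\lambda)}{p_\theta(y\mid\lambda)}=\frac{e^{h(y)}}{\mathbb E_0\,e^h}\in[e^{-2\varepsilon},e^{2\varepsilon}]. \tag{5}$$

Take logarithms and average over $y\sim p_\mu(\cdot\mid\lambda)$. ∎

### A.4 Proof of the generalization risk bound

***Bound*** $\;R(\hat w)-R(w^*)\le\gamma+\varepsilon$.

***Proof*** Let $g_x(y)=L(f_{\hat w}(x),y)-L(f_{w^*}(x),y)\in[-1,1]$. It depends on $x$ only through $u$. By assumptions 1 and 2, the law of $y$ given $(u,\lambda)$ is $p(\cdot\mid\lambda)$. Conditioning on $(u,\lambda)$ and applying Lemma 1 to $g_x$ gives

$$\begin{aligned}
R(\hat w)-R(w^*)&=\mathbb E_x\,\mathbb E_{y\sim p(\cdot\mid\lambda)}\,g_x(y)\\
&\le\mathbb E_x\,\mathbb E_{y\sim q(\cdot\mid\lambda)}\,g_x(y)+\varepsilon\\
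&=R_q(\hat w)-R_q(w^*)+\varepsilon\;\le\;\gamma+\varepsilon. \qquad\blacksquare
\end{aligned}$$

***Remark*** For $\kappa\le1$, which includes every case that the original proof covers, even Lemma 1 can be skipped if one wants only (1). By (5) we have $p(y\mid\lambda)\ge e^{-2\varepsilon}q(y\mid\lambda)$. Multiply by $1-g_x(y)\ge0$, sum over $y$ and average over $x$. Since $\gamma\ge0$, this yields

$$1-\big(R(\hat w)-R(w^*)\big)\;\ge\; e^{-2\varepsilon}(1-\gamma)\;\ge\;1-2\varepsilon-\gamma .$$

As $2\varepsilon\le2\|\mu_1-\theta\|_1+\|\mu_2\|_1$ in this case, (1) follows.

## B Factor definitions

The table lists the five factors used by RBD for a pair of LFs $(j,k)$. The first two come from Ratner et al. (2016). Each factor is $0$ outside the listed cases.

| Factor | equals $+1$ if | equals $-1$ if | $\kappa$ |
|---|---|---|---|
| fixing | $\lambda_j=-y,\ \lambda_k=y$ | $\lambda_j=0,\ \lambda_k\ne0$ | 1 |
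| reinforcing | $\lambda_j=\lambda_k=y$ | $\lambda_j=0,\ \lambda_k\ne0$ | 1 |
| priority | $\lambda_j=-y,\ \lambda_k=y$ | $\lambda_j=y,\ \lambda_k=-y$ | 2 |
| bolstering | $\lambda_j=\lambda_k=y$ | $\lambda_j=\lambda_k\ne y$, or $\lambda_j=-\lambda_k\ne0$ | 2 |
| negated | $\lambda_j=-y,\ \lambda_k=y$ | $(\lambda_j=y,\ \lambda_k=-y)$, or $\lambda_j=\lambda_k\ne0$ | 2 |

For the first two factors, the condition for $-1$ does not involve $y$, so changing the label moves the factor by at most $1$. Changing the label switches the priority and negated factors between $+1$ and $-1$ at $(\lambda_j,\lambda_k)=(-1,1)$. It does the same to the bolstering factor at $(1,1)$.
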